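# Continual Classification with Wide ReLU Networks: Reweighted Weight Decay Attains the Joint-Training Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay gives two-layer ReLU networks a sparsity bias that lets them outperform kernel methods. We ask how much of this advantage survives when the data arrive as $T$ tasks of $n$ samples, and only a regularizer links each task to the previous network. We prove that, for wide networks, all of it survives up to logarithmic factors. The regularizer is a weight decay with one coefficient per neuron, and its strength is doubled at regular intervals. Let the teacher be any two-layer ReLU network of bounded weight norm, with inputs from a density bounded above and below on the ball in dimension $d\ge3$. Then the final network has excess logistic risk $\widetilde O\big((nT)^{-(d+3)/(2d+3)}\big)$. This is the minimax rate for estimators that see all tasks together, and it holds for every task size, including $n=1$. It follows from a general fast-rate theorem for diagonal networks on strongly correlated features.

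## 1 Introduction

A regularization-based continual learner fits each new task while penalizing departures from its previous weights (Kirkpatrick et al., 2017). Its natural benchmark is joint training on all tasks. Most comparisons between the two concern linear models, which describe neural networks only in the kernel regime.

Outside that regime, networks have a statistical advantage. In a two-layer ReLU network, weight decay acts as an L1 penalty over all possible neurons (Neyshabur et al., 2015; Bach, 2017; Savarese et al., 2019). With $N$ regression samples in dimension $d$, this yields the minimax rate $N^{-(d+3)/(2d+3)}$ up to logarithms, while linear estimators suffer from the curse of dimensionality (Parhi and Nowak, 2023).

Karpel, Evron, Meir and Soudry (2026), henceforth KEMS, asked whether this sparsity bias can be carried into continual learning. They introduced regularizers of the form
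$$
\frac12\sum_j c(w_j,w_{t-1,j})\big(\theta_{(1),j}^2+\theta_{(2),j}^2\big),\qquad w_j=\theta_{(1),j}\theta_{(2),j},\tag{1}
$$
in which the past enters only through the weight-decay coefficients $c$. For a sparse linear teacher on Gaussian inputs, their sign-based choice of $c$ exploits sparsity. However, its error does not vanish as tasks accumulate, and they prove such a floor for every homogeneous regularizer in their model. For ReLU networks they give experiments only.

This leaves open whether regularization can give a ReLU network the accuracy of joint training. We show that it can, by taking in (1)
$$
c(w,w')=\frac{w'}{w}-1-\log\frac{w'}{w}.\tag{2}
$$
A neuron pays no decay if it keeps its scale, and otherwise pays according to its relative change.

Our contributions are as follows.

- For a diagonal network on general bounded features:
  - Standard tools show that a fixed strength gives error $\widetilde O((nT)^{-1/2})$, with no floor (Theorem 2).
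  - We prove that a strength which starts much smaller and doubles periodically gives faster rates, governed by the effective dimension of the features (Theorem 3). No restricted eigenvalue condition is needed.
- For a wide two-layer ReLU network:
  - We prove that the final network attains the joint-training minimax rate, up to logarithms, for all $d\ge3$, $n$ and $T$ (Theorem 4 and Proposition 5).
  - We extend the result to tasks with different, randomly drawn input distributions (Corollary 6).

## 2 Setting: Regularized Continual Learning of a ReLU Teacher

**Continual classification tasks.** There are $T$ tasks, each with $n$ samples $(x,y)$, where $y\in\{0,1\}$. All $N=nT\ge3$ samples are i.i.d. from a law $P$. A task is discarded once it has been learned.

**Statistical data model: a teacher of any width.** Inputs lie in the unit ball of $\mathbb R^d$, and we write $\bar x=(x,1)/\sqrt2$. Labels follow
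$$
\mathbb P(y=1\mid x)=\sigma(f_\star(x)),\qquad \sigma(z)=1/(1+e^{-z}).
$$
The teacher $f_\star$ belongs to $\mathcal F_B$, the uniform closure of all networks
$$
\sum_i o_i\,\mathrm{ReLU}(v_i^\top\bar x)\quad\text{with}\quad \tfrac12\sum_i\big(o_i^2+\|v_i\|^2\big)\le B .
$$

**Student network.** Take an $N^{-1/2}$-net of the unit sphere of $\mathbb R^{d+1}$ with at most $(3\sqrt N)^{d+1}$ points. The student has two neurons, of opposite output signs, for each direction in the net. Call its width $m$. Directions and signs are fixed, and the scales of both layers are trained:
$$
x\mapsto \sum_{j=1}^m\pm B\,\theta_{(2),j}\,\mathrm{ReLU}\big(\theta_{(1),j}\,\omega_j^\top\bar x\big),\qquad\theta\in(0,\infty)^{m\times2}.
$$
This is the diagonal network $f_w=\sum_jw_j\varphi_j$ on the features $\varphi_j=\pm B\,\mathrm{ReLU}(\omega_j^\top\bar x)$.

Let $\mathcal W$ be the probability simplex in $\mathbb R^m$. Every $f_\star\in\mathcal F_B$ is within $BN^{-1/2}$, in sup norm, of some $f_w$ with $w\in\mathcal W$. To see this, round each teacher direction to the net and place any unused mass on a cancelling pair.

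**Studied algorithm: reweighted weight decay.** Let $\ell(z,y)=\log(1+e^z)-yz$, and let $\widehat{\mathcal L}_t(w)$ be the mean of $\ell(f_w(x),y)$ over task $t$.

> **Algorithm 1**
>
> **Input:** strengths $\lambda_1,\dots,\lambda_T>0$.
>
> **Initialize** every entry of $\theta$ to $m^{-1/2}$.
>
> **For** $t=1,\dots,T$, minimize over $\theta$, subject to $\sum_jw_j=1$ and with $c$ as in (2),
> $$\widehat{\mathcal L}_t(w)+\frac{\lambda_t}{2}\sum_jc(w_j,w_{t-1,j})\big(\theta_{(1),j}^2+\theta_{(2),j}^2\big).$$
> Call the resulting products $w_t$, and set $f_t=f_{w_t}$.
>
> **Output:** $f_T$.

The algorithm keeps no samples, curvature estimates or averaged iterates. Besides the choice of $c$, it differs from the scheme of KEMS in three ways: a nonzero initialization, a fixed path norm, and a strength that may vary.

**Loss metric and notation.** The risk is $\mathcal L(f)=\mathbb E\,\ell(f(x),y)$ on a fresh sample, and the excess risk is $\mathcal E(f)=\mathcal L(f)-\mathcal L(f_\star)$. We write $\|\cdot\|_2$ for the $L^2(P)$ norm, and $\mathrm{KL}(w\|w')=\sum_jw_j\log(w_j/w'_j)$.

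## 3 Diagonal Network Analysis

In this section $\varphi_1,\dots,\varphi_m$, with $m\ge2$, are general bounded features.

### 3.1 From Reweighted Weight Decay to Relative Entropy

**Proposition 1 (Predictor-space form).** Algorithm 1 computes
$$
w_t=\operatorname*{argmin}_{w\in\mathcal W}\ \widehat{\mathcal L}_t(w)+\lambda_t\,\mathrm{KL}(w\|w_{t-1}),\qquad w_0=(1/m,\dots,1/m).
$$

*Proof.* We use the AM–GM argument of KEMS. Since $c\ge0$, the minimum of (1) over factorizations of $w$ is $\sum_jw_jc(w_j,w_{t-1,j})$. On the simplex this equals $\mathrm{KL}(w\|w_{t-1})$. The minimizer over $\mathcal W$ is unique and positive (Lemma 7), so it can be factorized. ∎

Each task is therefore a convex problem, namely an implicit exponentiated-gradient step (Kivinen and Warmuth, 1997). The penalty is homogeneous in the pair $(w,w_{t-1})$ but not in $w$ alone. It thus lies outside the class for which KEMS prove a floor.

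### 3.2 A Fixed Strength Has No Error Floor

**Theorem 2 (A distribution-free rate).** Let $|\varphi_j|\le B$, and let $P$ be any law of $(x,y)$. With $\lambda_t=B\sqrt{2T\log(eT)/(n\log m)}$,
$$
\mathbb E\,\mathcal L(f_T)-\min_{w\in\mathcal W}\mathcal L(f_w)\le B\sqrt{\frac{8\log m\,\log(eT)}{nT}} .
$$

The proof, in Appendix A, combines known arguments. For the ReLU student the bound is $\widetilde O(B\sqrt{d/N})$, under arbitrary label noise. In fixed dimension this is still polynomially slower than joint training.

### 3.3 A Doubling Strength Gives Fast Rates

Faster rates are possible when the features are close to a low-dimensional set. Fix $C_0\ge1$, $a\in[\frac12,1)$ and $b\in(0,1]$, and put
$$
\varepsilon^2=N^{-1/(1+a)}.
$$
We assume that labels follow the logistic model with logit $f_\star$, and that:

- **(A) Approximation.** We have $|\varphi_j|,|f_\star|\le C_0$ and $\log m\le C_0\log N$. Some $w_\star\in\mathcal W$ satisfies $\|f_{w_\star}-f_\star\|_2\le C_0\varepsilon$.
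- **(B) Effective dimension.** For every $S\ge1$ there are at most $C_0S^a$ functions, each bounded by $C_0$, whose convex hull is within $L^2(P)$ distance $C_0S^{(a-1)/2}$ of every $\varphi_j$.
- **(C) Interpolation.** For all $w\in\mathcal W$, $\ \|f_w-f_\star\|_\infty\le C_0\|f_w-f_\star\|_2^b$.

The schedule doubles the strength every $K$ tasks:
$$
K=\max\Big\{1,\Big\lfloor \frac{T}{\lceil2\log_2N\rceil}\Big\rfloor\Big\},\qquad\lambda_t=K\varepsilon^2\,2^{\lfloor(t-1)/K\rfloor}.\tag{3}
$$

**Theorem 3 (The last iterate attains a fast rate).** Under (A)–(C), Algorithm 1 with schedule (3) satisfies
$$
\mathcal E(f_T)+\|f_T-f_\star\|_2^2\le C(\log N)^C\,N^{-1/(1+a)}
$$
with probability at least $1-1/N$, and also in expectation. The constant $C$ depends only on $C_0,a,b$.

**Why the usual analysis is not enough.** The rate requires $\sum_t1/\lambda_t\approx N^{1/(1+a)}$. The argument behind Theorem 2 adds up the noise of all tasks, and so cannot benefit from a sum much above $\sqrt N$. We show that most of this noise does not accumulate. The proof, in Appendix B, has three steps.

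1. From any iterate, restart a noise-free version of the algorithm. The time integral of its difference from the true trajectory is controlled by the effective dimension.
2. A noise-free trajectory ends at least as close to the teacher as its own time average. We can therefore pass from one restart to the next with only an additive loss.
3. These steps treat the loss as quadratic. We bound the logistic remainder by decomposing the error over time scales and improving the bound repeatedly.

## 4 ReLU Network Analysis

### 4.1 Continual Training Matches Joint Training

Assume that the input density on the unit ball lies between $1/C_1$ and $C_1$. The learner need not know this density. Constants in this section depend only on $d,B,C_1$. Proofs are in Appendix C.

**Theorem 4 (Reweighted weight decay attains the joint-training rate).** Let $d\ge3$, and run Algorithm 1 with schedule (3) and $a=d/(d+3)$. For all $n$ and $T$,
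$$
\sup_{f_\star\in\mathcal F_B}\mathbb E\big[\mathcal E(f_T)+\|f_T-f_\star\|_2^2\big]\le C\,(\log nT)^C\,(nT)^{-\frac{d+3}{2d+3}}.
$$
For $d\le2$, the choice $a=\frac12$ gives the same bound with exponent $\frac23$.

The bound depends on $n$ and $T$ only through their product. No single task has to contain enough data to locate a teacher neuron.

**Proposition 5 (Limits of joint training and of kernels).** Let $d\ge3$, and let $\hat f$ be any estimator that sees all $N$ samples at once. There is $c_1>0$ such that:

1. $\sup_{f_\star\in\mathcal F_B}\mathbb E\,\mathcal E(\hat f)\ge c_1N^{-(d+3)/(2d+3)}$.
2. If $\hat f$ lies in the span of $N$ functions chosen without looking at the labels, then $\sup_{f_\star\in\mathcal F_B}\mathbb E\|\hat f-f_\star\|_2^2\ge c_1N^{-4/d}$.

Both parts follow from standard arguments. Part 1 shows that Theorem 4 is optimal up to logarithms. By the representer theorem, part 2 covers kernel logistic regression with any fixed kernel, trained jointly or continually with an L2 anchor started at zero. For $d\ge7$, the squared error of these methods is polynomially worse than that of Algorithm 1.

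### 4.2 Tasks with Different Input Distributions

Suppose now that tasks are i.i.d., but samples within a task may be arbitrarily dependent. For example, each task may draw its inputs from its own small random region. Let $P$ be the law of a uniformly chosen sample from a random task.

**Corollary 6 (Heterogeneous tasks).** If $P$ satisfies the assumptions of Theorem 2, 3 or 4, that theorem holds with $n$ replaced by $1$ throughout.

In particular, the excess risk of the ReLU student, averaged over the task distribution, is $\widetilde O(T^{-(d+3)/(2d+3)})$. This is again minimax optimal up to logarithms, since a task may consist of $n$ copies of one sample.

## 5 Related Work & Discussion

**Continual learning beyond the kernel regime.** KEMS is the closest work, and both the family (1) and the question come from it. Guo et al. (2026) treat sparse linear regression by carrying a covariance matrix across tasks. Schliserman et al. (2026) give local convergence guarantees for homogeneous networks. To our knowledge, Theorem 4 is the first minimax guarantee for regularization-based continual learning over the norm ball of ReLU networks.

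**Entropic methods.** The rate $\sqrt{\log m/N}$ for one-pass learning of a convex hull is classical (Kivinen and Warmuth, 1997; Juditsky and Nemirovski, 2000). Theorem 2 combines it with the stability analysis of minibatch proximal steps (Wang et al., 2017) and the last-iterate argument of Shamir and Zhang (2013).

Faster rates are known for one-pass methods under restricted strong convexity (Agarwal et al., 2012), which fails for a fine grid of neurons. They are also known for mirror descent that reuses the full sample (Vaškevičius et al., 2020), and for online forecasters built on covers of the whole function class (Gaillard and Gerchinovitz, 2015). Theorem 3 obtains a fast rate from the last iterate of the entropic update itself.

**Increasing regularization.** Growing strengths improve rates in continual linear regression (Levinstein et al., 2025). Large steps (Dieuleveut and Bach, 2016) and geometrically decaying steps (Ge et al., 2019) play similar roles in least squares. Those analyses concern updates that are linear in the predictor, whereas ours are not.

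**Limitations and open directions.** The student has width $N^{O(d)}$ and learns features by selecting among fixed directions. Our result therefore concerns the statistical power of regularization, and it does not save memory relative to replay. The schedule uses $B$ and the horizon, and the power of the logarithm grows with $d$. We do not reach the joint-training exponent for $d\le2$. It remains open whether narrow networks with moving neurons, or the unweighted anchor $\|\theta-\theta_{t-1}\|^2$, can achieve the same rate.

# Supplementary Materials: Proofs

Write $\eta_t=1/\lambda_t$ and $\mathcal L(w)=\mathcal L(f_w)$. A *window* $(s,t]$ is the set $\{s+1,\dots,t\}$, where $0\le s<t\le T$. Its *duration* is $S(s,t)=\sum_{u\in(s,t]}\eta_u$. The notation $f_U=\sum_jU_j\varphi_j$ is used for every $U\in\mathbb R^m$.

## A Auxiliary Lemmas and Proof of Theorem 2

For positive $w,w'\in\mathcal W$, Pinsker's inequality gives
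$$
\|w-w'\|_1^2\le(w-w')^\top(\log w-\log w').\tag{4}
$$

**Lemma 7 (One step).** Let $G$ be convex and differentiable, and let $w'\in\mathcal W$ be positive. The minimizer $w^+$ of $\eta G+\mathrm{KL}(\cdot\|w')$ over $\mathcal W$ is unique and positive, and
$$
\log w^+=\log w'-\eta\nabla G(w^+)+\text{const}\cdot\mathbf 1,\tag{5}
$$
$$
\eta\big(G(w^+)-G(v)\big)\le\mathrm{KL}(v\|w')-\mathrm{KL}(v\|w^+)\qquad\text{for all }v\in\mathcal W.\tag{6}
$$
If $|\varphi_j|\le B$, then $\|w_t-w_{t-1}\|_1\le B\eta_t$. Moreover, replacing one sample of task $t$ changes $w_t$ by at most $2B\eta_t/n$ in $\ell_1$ norm.

*Proof.* The entropy is strictly convex and has infinite slope at the boundary. This gives uniqueness, positivity and the Lagrange condition (5). The right side of (6) equals
$$
(v-w^+)^\top(\log w^+-\log w')+\mathrm{KL}(w^+\|w')\ \ge\ \eta\,(w^+-v)^\top\nabla G(w^+),
$$
so (6) follows from convexity.

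The bound on $\|w_t-w_{t-1}\|_1$ follows from (4), (5) and $\|\nabla\widehat{\mathcal L}_t\|_\infty\le B$. Finally, let $\tilde w$ be the solution for the modified loss $\widetilde{\mathcal L}$. By (4), (5) and the monotonicity of $\nabla\widehat{\mathcal L}_t$,
$$
\|w_t-\tilde w\|_1^2\le\eta_t(w_t-\tilde w)^\top\big(\nabla\widetilde{\mathcal L}(\tilde w)-\nabla\widehat{\mathcal L}_t(\tilde w)\big)\le\frac{2B\eta_t}{n}\|w_t-\tilde w\|_1.\qquad∎
$$

**Lemma 8 (From averages to the last iterate).** Fix $t$, and let $\bar{\mathcal L}_s=S(s,t)^{-1}\sum_{u\in(s,t]}\eta_u\mathcal L(w_u)$. Then
$$
\mathcal L(w_t)=\bar{\mathcal L}_0+\sum_{s=1}^{t-1}\frac{\eta_s}{S(s-1,t)}\big(\bar{\mathcal L}_s-\mathcal L(w_s)\big),\qquad\sum_{s=1}^{t-1}\frac{\eta_s}{S(s-1,t)}\le\log\frac{S(0,t)}{\eta_t}.
$$

*Proof.* The $s$-th summand equals $\bar{\mathcal L}_s-\bar{\mathcal L}_{s-1}$, and its coefficient is at most $\log\big(S(s-1,t)/S(s,t)\big)$. Both sums telescope. ∎

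**Proof of Theorem 2.** Here $\eta_t=\eta$. Exchanging one training sample with a fresh one and using Lemma 7 gives $\mathbb E[\mathcal L(w_u)-\widehat{\mathcal L}_u(w_u)]\le2B^2\eta/n$. Sum (6) over $(s,T]$. For any $v$ determined by the first $s$ tasks,
$$
\mathbb E\big[\bar{\mathcal L}_s-\mathcal L(v)\big]\le\frac{\mathbb E\,\mathrm{KL}(v\|w_s)}{\eta(T-s)}+\frac{2B^2\eta}{n}.
$$
For $s=0$, let $v$ minimize $\mathcal L$ on $\mathcal W$, so that $\mathrm{KL}(v\|w_0)\le\log m$. For $s\ge1$, take $v=w_s$. Lemma 8 then bounds the left side of the theorem by
$$
\frac{\log m}{\eta T}+\frac{2B^2\eta}{n}\log(eT).
$$
Substituting the stated strength completes the proof. ∎

## B Proof of Theorem 3

### B.1 Notation

We write $X\lesssim Y$ for $X\le C(\log N)^CY$, where $C$ depends only on $C_0,a,b$. We use the inner product
$$
\langle g,h\rangle=\mathbb E\big[\sigma'(f_\star(x))g(x)h(x)\big]
$$
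and its norm $\|\cdot\|$. Let $e_t=f_t-f_\star$. All logits are bounded by $C_0$, so $\|\cdot\|$ is equivalent to $\|\cdot\|_2$, and $\mathcal E(f_t)$ is within constant factors of $\|e_t\|^2$.

Put $\tau=\varepsilon^{-2}$ and $\gamma=\eta_1/n$. Then $\tau^{1+a}=N$ and $\eta_t=(\tau/K)2^{-\lfloor(t-1)/K\rfloor}$. Since $T/K\le2\lceil2\log_2N\rceil$ and $a\ge\frac12$,
$$
S(s,t)\le2\tau,\qquad\tfrac14N^{-5}\le\eta_t\le N,\qquad\gamma\lesssim\tau^{-a}\le\min\{\varepsilon,N^{-1/3}\}.\tag{7}
$$

The initial transient is measured by
$$
\alpha_t=(\eta_1\min\{t,K\})^{-1/2}.
$$
This sequence is nonincreasing, equals $\varepsilon$ for $t\ge K$, and satisfies $S(0,t)\ge\alpha_t^{-2}$. Also $\alpha_u^2\le\alpha_t^2\,t/u$ for $u\le t$. Its mean square over $(s,t]$ is at most its mean square over $(0,t]$, so
$$
\frac1{t-s}\sum_{u\in(s,t]}\alpha_u^2\lesssim\alpha_t^2.\tag{8}
$$

### B.2 Noise-Free Restarts

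Let $\mathcal Q(w)=\frac12\|f_w-f_\star\|^2$. The *restart at time $s$* is the sequence
$$
w_s^s=w_s,\qquad w_u^s=\operatorname*{argmin}_{w\in\mathcal W}\ \eta_u\mathcal Q(w)+\mathrm{KL}(w\|w^s_{u-1})\quad(u>s).
$$
It is determined by the first $s$ tasks. Write $e_u^s=f_{w_u^s}-f_\star$ for its error. We write $(e_u)^2$ for the pointwise square of $e_u$.

**Lemma 9 (The endpoint beats the average).** The norm $\|e_u^s\|$ is nonincreasing in $u$, and $\|e_t^0\|\lesssim\alpha_t$. For every window,
$$
S(s,t)\,\|e_t^s\|\le\Big\|\sum_{u\in(s,t]}\eta_ue_u^s\Big\|.\tag{9}
$$

*Proof.* Monotonicity follows by comparing $w^s_u$ with the feasible point $w^s_{u-1}$. Summing (6) with $v=w_\star$ then gives
$$
\mathcal Q(w_t^0)\le\mathcal Q(w_\star)+\frac{\log m}{S(0,t)}\lesssim\alpha_t^2.
$$

For (9) we use the dual form of Bregman iteration (see Yin et al., 2008) and a discrete version of a Lyapunov function of Brézis (1973). Define
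$$
Y_u=\sum_{i\in(s,u]}\eta_ie_i^s,\qquad F(Y)=\log\sum_jw_{s,j}\exp(-\langle\varphi_j,Y\rangle)+\langle f_\star,Y\rangle .
$$
By (5), $w^s_{u,j}$ is proportional to $w_{s,j}\exp(-\langle\varphi_j,Y_u\rangle)$. Hence the convex function $F$ has gradient $-e_u^s$ at $Y_u$. Abbreviate $F_u=F(Y_u)$, $g_u=\|e_u^s\|^2$ and $S_u=S(s,u)$, with $S_s=0$ and $Y_s=0$. Convexity at $Y_u$ gives
$$
F_{u-1}\ge F_u+\eta_ug_u,\qquad\|Y_{u-1}-Y_t\|^2\ge\|Y_u-Y_t\|^2+2\eta_u(F_u-F_t)+\eta_u^2g_u.
$$
Together with $g_{u-1}\ge g_u$, these show that
$$
V_u=S_u^2g_u+2S_u(F_u-F_t)+\|Y_u-Y_t\|^2
$$
is nonincreasing on $s\le u\le t$. The inequality $V_t\le V_s$ is (9). ∎

We track the difference between the true trajectory and a restart through
$$
U_u^s=\sum_{i\in(s,u]}\eta_i(w_i-w_i^s),\qquad U_s^s=0,
$$
$$
\Delta(s,t)^2=\max_{t'\in(s,t]}\Big\{\|f_{U^s_{t'}}\|^2+\sum_{u\in(s,t']}\eta_u\|w_u-w_u^s\|_1^2\Big\}.
$$

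### B.3 Concentration

Let $\widehat P_u$ be the empirical law of task $u$. For a bounded function $h$, define
$$
\Xi_u(h)=(\widehat P_u-P)\big[h(x)\big(\sigma(f_u(x))-y\big)\big].
$$
Let $\bar\Xi_u(h)$ be its expectation over task $u$, with $h$ and the earlier tasks held fixed. Put $\xi_u=\Xi_u-\bar\Xi_u$. All three are linear in $h$.

Let $\tilde f_u$ be trained with the first sample $(x_1,y_1)$ of task $u$ replaced by an independent copy. Then
$$
\bar\Xi_u(h)=\mathbb E\big[h(x_1)\big(\sigma(f_u(x_1))-\sigma(\tilde f_u(x_1))\big)\big].
$$
By Lemma 7, for all $h$ simultaneously,
$$
|\bar\Xi_u(h)|\lesssim\gamma\|h\|.\tag{10}
$$

For a window $(s,t]$ of duration $S$, set
$$
\gamma_s=\eta_{s+1}/n,\qquad\nu(s,t)=\sqrt{\gamma_sS^{1+a}},\qquad|U|_S=\|f_U\|+\|U\|_1/\sqrt S .
$$
Note that $\gamma_s\le\min\{\gamma,S\}$. By (7), $\gamma_s\lesssim1$ and $\gamma_sS^a\lesssim1$.

**Lemma 10 (Noise bounds).** With probability at least $1-1/N$, the following hold for every window $(s,t]$. Here $S=S(s,t)$, $\nu=\nu(s,t)$, and $u$ ranges over the window.

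- **(a)** $\big|\sum_u\eta_u\xi_u(f_U)\big|\lesssim\nu\,|U|_S$ for all $U\in\mathbb R^m$.
- **(b)** $\big|\sum_u\eta_u\xi_u(f_{U^s_{u-1}})\big|\lesssim\nu\big(\nu+\max_u|U^s_{u-1}|_S\big)$.
- **(c)** $\sum_u\eta_u\big[(\mathcal L-\widehat{\mathcal L}_u)(w_u)-(\mathcal L-\widehat{\mathcal L}_u)(v)\big]\lesssim\gamma S+\sqrt{\gamma S}$ for $v\in\{w_s,w_\star\}$.

*Proof.* **One task.** Let $h$ be bounded, and let $G(\cdot,y)$ be $1$-Lipschitz with $|G(0,y)|\le1$. Put
$$
Z=\sup_{w\in\mathcal W}\big|(\widehat P_u-P)[h(x)G(f_w(x),y)]\big|.
$$
Let $X$ be any function of task $u$ with $|X|\le2Z$. Introducing an independent copy of $X$ gives $\mathbb E\exp(z(X-\mathbb EX))\le\mathbb E\cosh(4zZ)$.

With independent random signs $\varsigma_i$, define
$$
R_0=\frac1n\sum_i\varsigma_ih(x_i)G(0,y_i),\qquad R_j=\frac1n\sum_i\varsigma_ih(x_i)\varphi_j(x_i)\quad(1\le j\le m).
$$
We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). For a convex nondecreasing $\Phi$, a bounded set $A\subset\mathbb R^n$, and $1$-Lipschitz maps $\phi_i$ with $\phi_i(0)=0$, it states that
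$$
\mathbb E\,\Phi\Big(\tfrac12\sup_{p\in A}\Big|\sum_i\varsigma_i\phi_i(p_i)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{p\in A}\Big|\sum_i\varsigma_ip_i\Big|\Big).
$$
Symmetrize $Z$, split off $R_0$ by convexity, and apply this with $p_i=h(x_i)f_w(x_i)$. The result is
$$
\mathbb E\cosh(4zZ)\le\mathbb E\cosh\big(32z\max_{0\le j\le m}|R_j|\big).
$$

Given the sample, each $R_j$ is sub-Gaussian with variance proxy $C_0^2\sum_ih(x_i)^2/n^2$. Taking the maximum increases the sub-Gaussian norm by a factor $O(\sqrt{\log m})$. So the right side is at most $\mathbb E\exp\big(Cz^2n^{-2}\log N\sum_ih(x_i)^2\big)$. Using $e^p\le1+2p$ on $[0,1]$, we obtain, for some $\Lambda\lesssim1$,
$$
\mathbb E\exp\big(z(X-\mathbb EX)\big)\le\exp\big(\Lambda z^2\|h\|^2/n\big)\qquad\text{whenever }\Lambda|z|\,\|h\|_\infty\le n .
$$

**One window.** Let $h_u$ be determined by the tasks before $u$, with $\|h_u\|\le\rho$ and $\|h_u\|_\infty\le\rho'$. Apply the last bound conditionally, with $G(z,y)=\sigma(z)-y$. Since $\sum_u\eta_u^2/n\le\gamma_sS$, the Chernoff method gives, with probability at least $1-2e^{-p}$,
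$$
\Big|\sum_u\eta_u\xi_u(h_u)\Big|\lesssim\rho\sqrt{\gamma_sSp}+\rho'\gamma_sp.\tag{11}
$$
There are at most $N^2$ windows. Unless stated otherwise, we take $p=C\log N$ and use a union bound.

**Part (a).** Suppose first that $S\le1$. Apply (11) to each $\varphi_j$. As $\gamma_s\le S$, the sum in (a) is
$$
\lesssim\|U\|_1\sqrt{\gamma_sS}\le\sqrt{\gamma_sS^2}\,|U|_S\le\nu|U|_S.
$$

Now let $S>1$. Take the functions $\chi_1,\dots,\chi_J$ from (B), so that $J\le C_0S^a$. Put $\mu=S^{a-1}$, and write $\chi_\beta=\sum_i\beta_i\chi_i$. For a function $g$, let $\beta(g)$ minimize
$$
\|g-\chi_\beta\|^2+\mu|\beta|^2,
$$
where $|\beta|$ is the Euclidean norm. The map $g\mapsto\beta(g)$ is linear. Hence
$$
f_U=\chi_{\beta(f_U)}+\sum_jU_j\varphi_j^\perp,\qquad\varphi_j^\perp=\varphi_j-\chi_{\beta(\varphi_j)}.
$$

For $g=\varphi_j$, the minimum is $\lesssim\mu$ by (B). Thus $\|\varphi_j^\perp\|\lesssim\sqrt\mu$ and $|\beta(\varphi_j)|\lesssim1$, and the latter gives $\|\varphi_j^\perp\|_\infty\lesssim S^{a/2}$. Applying (11) to each $\varphi^\perp_j$, the second term contributes
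$$
\lesssim\|U\|_1\big(\sqrt{\mu\gamma_sS}+S^{a/2}\gamma_s\big)\lesssim\|U\|_1\sqrt{\gamma_sS^a}\le\nu|U|_S.
$$

For the first term, the normal equations give
$$
\|\chi_{\beta(g)}\|^2+\mu|\beta(g)|^2=\langle g,\chi_{\beta(g)}\rangle\le\|g\|^2 .
$$
It therefore suffices to bound $\sum_u\eta_u\xi_u(\chi_\beta)$ on the ellipsoid $\|\chi_\beta\|^2+\mu|\beta|^2\le1$. On this ellipsoid, $\|\chi_\beta\|\le1$ and $\|\chi_\beta\|_\infty\le C_0\sqrt{J/\mu}\lesssim\sqrt S$. The supremum of a linear functional is at most twice its maximum over a $\frac12$-net, and such a net needs at most $5^J$ points. Apply (11) with $p=J\log5+C\log N\lesssim S^a$. The supremum is then
$$
\lesssim\nu+\sqrt S\,\gamma_sS^a=\nu\big(1+\sqrt{\gamma_sS^a}\big)\lesssim\nu .
$$

**Part (b).** If $|U|_S\le\rho$, then
$$
\|f_U\|_\infty\le C_0\sqrt S\rho,\qquad\|f_U\|\le C_0\min\{1,\sqrt S\}\rho\le C_0S^{a/2}\rho .
$$
Apply (11) to $h_u=f_{U^s_{u-1}}\mathbf 1\{|U^s_{u-1}|_S\le\rho\}$. Since $\gamma_s\lesssim\min\{1,S\}\le S^a$, the resulting bound is $\lesssim\rho\nu$. Take a union bound over $\rho=\nu,2\nu,4\nu,\dots$. By (7), $O(\log N)$ values cover the possible range of $|U^s_{u-1}|_S$.

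**Part (c).** By Lemma 7, each bracket has conditional mean $\lesssim\gamma$. Its absolute value is at most $2Z$, with $h=1$ and $G=\ell$. The argument for (11) bounds the centered sum by $\lesssim\sqrt{\gamma_sS}+\gamma_s\le2\sqrt{\gamma S}$. ∎

The rest of the proof is deterministic, on the event of Lemma 10.

### B.4 Comparing the Trajectory with a Restart

**Lemma 11 (Comparison).** For every window,
$$
\Delta(s,t)\lesssim\nu(s,t)+\sum_{u\in(s,t]}\eta_u\big(\gamma+\|(e_u)^2\|\big).
$$

*Proof.* The right side increases with $t$. We may therefore assume that the maximum defining $\Delta=\Delta(s,t)$ is attained at $t$. Write $U_u=U_u^s$ and $D_u=w_u-w_u^s$.

Taylor's theorem gives $|\sigma(f_u)-\sigma(f_\star)-\sigma'(f_\star)e_u|\le(e_u)^2$ pointwise. Together with (10), this shows that for every $V\in\mathbb R^m$,
$$
V^\top\nabla\widehat{\mathcal L}_u(w_u)=\langle f_V,e_u\rangle+\zeta_u(f_V),
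$$
where $\zeta_u$ is linear and
$$
|\zeta_u(h)-\xi_u(h)|\lesssim\big(\gamma+\|(e_u)^2\|\big)\|h\|.\tag{12}
$$
For the restart, $V^\top\nabla\mathcal Q(w_u^s)=\langle f_V,e_u^s\rangle$. Sum (5) from time $s$ for both trajectories and apply (4). Since $e_i-e_i^s=f_{D_i}$ and the entries of $D_u$ sum to zero,
$$
\|D_u\|_1^2\le-\langle f_{D_u},f_{U_u}\rangle-\sum_{i\in(s,u]}\eta_i\zeta_i(f_{D_u}).
$$
Multiply by $\eta_u$ and sum over the window. We have $\eta_uD_u=U_u-U_{u-1}$ and
$$
\sum_u\langle f_{U_u}-f_{U_{u-1}},f_{U_u}\rangle\ge\tfrac12\|f_{U_t}\|^2.
$$
Exchanging the order of summation in the last term therefore gives
$$
\tfrac12\Delta^2\le\Big|\sum_{i\in(s,t]}\eta_i\,\zeta_i\big(f_{U_t}-f_{U_{i-1}}\big)\Big|.
$$
By Cauchy–Schwarz, $\|U_i\|_1^2\le S\sum_u\eta_u\|D_u\|_1^2$, so $|U_i|_S\le2\Delta$ for $s\le i\le t$. Lemma 10(a), Lemma 10(b) and (12) now yield
$$
\Delta^2\lesssim\nu(\nu+\Delta)+\Delta\sum_i\eta_i\big(\gamma+\|(e_i)^2\|\big).
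$$
Solving this quadratic inequality proves the lemma. ∎

### B.5 Chaining the Restarts

Call a window *short* if its length $k=t-s$ is at most $6K$. On a short window, $\eta_t\le\eta_u\le64\eta_t$. Define
$$
r_t(k)=\sqrt{\frac{(k\eta_t)^a}{nk}}+\alpha_t .
$$
As a function of $k$, $r_t(k)$ is nonincreasing and $k\,r_t(k)$ is nondecreasing. For $0<\kappa\le1$, let $H(\kappa)$ be the statement
$$
\frac1k\sum_{u\in(s,t]}\|(e_u)^2\|\lesssim r_t(k)+\kappa\qquad\text{for every short window.}
$$

**Lemma 12 (Chaining).** Assume $H(\kappa)$, and write $k=t-s$. Then
$$
\Delta(s,t)\lesssim k\eta_t\,(r_t(k)+\kappa)\qquad\text{if }k\le6K,\tag{13}
$$
$$
\|e_t^s\|\lesssim r_t(k)+\kappa\qquad\text{if }k\le2K,\tag{14}
$$
$$
\|e_t\|\lesssim r_t(1)+\kappa\qquad\text{for all }t\ge1.\tag{15}
$$

*Proof.* On a short window, $\nu(s,t)\lesssim k\eta_t\,r_t(k)$. Also $\gamma\lesssim\varepsilon\le\alpha_t$. So (13) follows from Lemma 11.

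For (14), take any $s'\le s$. In (9), replace $e_u^s$ first by $e_u$ and then by $e_u^{s'}$. This gives
$$
S(s,t)\|e_t^s\|\le\sum_{u\in(s,t]}\eta_u\|e_u^{s'}\|+\Delta(s,t)+2\Delta(s',t).\tag{16}
$$

If $s\le2k$, take $s'=0$. Then $(0,t]$ is short, with length between $k$ and $3k$. The bound (14) follows from (16), (13), (8) and $\|e_u^0\|\lesssim\alpha_u$.

If $s>2k$, take $s'=s-\min\{2k,2K\}$. Again $(s',t]$ is short, with length between $k$ and $3k$. Since $\|e_u^{s'}\|\le\|e_s^{s'}\|$ for $u\ge s$, (16) and (13) give
$$
\|e_t^s\|-\|e_s^{s'}\|\lesssim r_t(k)+\kappa.\tag{17}
$$
The coefficient of $\|e_s^{s'}\|$ is exactly one, so (17) can be iterated with additive losses.

The iteration visits windows with right ends $t_i$ and lengths $k_i$, where
$$
(t_0,k_0)=(t,k),\qquad t_{i+1}=t_i-k_i,\qquad k_{i+1}=\min\{2k_i,2K\}.
$$
It reaches the first case within $\log_2(2K)+T/K+1\lesssim1$ steps. It remains to check that $r_{t_i}(k_i)\lesssim r_t(k)$ for each visited $i\ge1$. For such $i$ we have $t_i>2k_{i-1}\ge k_i$.

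- If $k_i=2K$, then $\alpha_{t_i}=\varepsilon$ and $(k_i\eta_{t_i})^a/(nk_i)\lesssim\tau^a/N=\varepsilon^2$.
- If $k_i<2K$, then $k_i=2^ik$, and so $t-t_i<k_i<\min\{t_i,2K\}$. Hence $\alpha_{t_i}\le\sqrt2\,\alpha_t$ and $\eta_{t_i}\le4\eta_t$, while $k_i\ge k$.

In both cases the required bound holds, which proves (14). Finally, (15) follows from $\|e_t\|\le\|e_t^{t-1}\|+\Delta(t-1,t)/\eta_t$. ∎

### B.6 Controlling the Logistic Remainder

**Lemma 13 (Initial bound).** $H(N^{-1/18})$ holds.

*Proof.* Fix $t$ and use Lemma 8. Summing (6) with $v=w_\star$ and applying Lemma 10(c) gives
$$
\bar{\mathcal L}_0-\mathcal L(f_\star)\lesssim\alpha_t^2+\gamma.
$$
For $s\ge1$, take $v=w_s$ and write $S=S(s,t)$. This gives $\bar{\mathcal L}_s-\mathcal L(w_s)\lesssim\gamma+\sqrt{\gamma/S}$. The same difference is also $\lesssim S$, because $\|w_u-w_s\|_1\le C_0S$ on the window. Hence it is $\lesssim\gamma+\gamma^{1/3}$.

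By Lemma 8 and (7), $\|e_t\|^2\lesssim\alpha_t^2+N^{-1/9}$. The claim follows from $\|(e_u)^2\|\le2C_0\|e_u\|$ and (8). ∎

**Lemma 14 (Self-improvement).** Let $\vartheta=2/(2+b)<1$. Then $H(\kappa)$ implies $H(\kappa^{2-\vartheta})$.

*Proof.* Fix a short window $(s,t]$ of length $k$. Let $q_*$ be the largest $q\in\{1,2,4,\dots\}$ with
$$
q\le\min\{k,K\}\qquad\text{and}\qquad q\eta_t\le\kappa^{-2\vartheta}.
$$
If there is none, put $q_*=\frac12$. Below, $q$ ranges over powers of two. All task indices that occur lie within $8K$ of $t$, so their step sizes are within a constant factor of $\eta_t$.

**Decomposition over time scales.** For $1\le q\le q_*$, cut $(0,t]$ into blocks $I=((j-1)q,t_I]$, where $t_I=\min\{jq,t\}$. Keep the blocks that meet $(s,t]$. There are at most $3k/q$ of them. Put $s_I=\max\{0,(j-2)q\}$, and define
$$
e_u^{[q]}=e_u^{s_I}\quad(u\in I),\qquad e_u^{[1/2]}=e_u,\qquad\delta_u^{[q]}=\|e_u-e_u^{[q]}\|_\infty .
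$$
For $u\in I$, either $s_I=0$ or $q<u-s_I\le2q$. Also $r_u(q)\le2r_u(2q)$. So Lemma 9, (14) and (15) give
$$
\|e_u^{[q]}\|\lesssim r_u(2q)+\kappa\qquad(\tfrac12\le q\le q_*).\tag{18}
$$
Now write
$$
e_u=e_u^{[q_*]}+\sum_{1\le q\le q_*}\big(e_u^{[q/2]}-e_u^{[q]}\big).
$$
There are $O(\log N)$ terms, and $\|g^2\|\le\|g\|_\infty\|g\|$ for every bounded $g$. Using (C) for the first term and (18) for the others,
$$
\|(e_u)^2\|\lesssim\|e_u^{[q_*]}\|^{1+b}+\sum_{1\le q\le q_*}\delta_u^{[q]}\,(r_u(q)+\kappa).\tag{19}
$$

**The slowest scale.** By the choice of $q_*$, at least one of the following holds.

- $2q_*>\min\{k,K\}\ge k/6$. Then $r_u(2q_*)\lesssim r_t(k)+\alpha_u$.
- $2q_*\eta_t>\kappa^{-2\vartheta}$. Then, by (7),
$$\frac{(2q_*\eta_u)^a}{2nq_*}\le\frac{\gamma(2\tau)^a}{2q_*\eta_t}\lesssim\kappa^{2\vartheta}.$$

In both cases (18) gives $\|e_u^{[q_*]}\|\lesssim r_t(k)+\alpha_u+\kappa^\vartheta$. This norm is also at most $2C_0$, and $\vartheta(1+b)=2-\vartheta$. Hence
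$$
\|e_u^{[q_*]}\|^{1+b}\lesssim r_t(k)+\alpha_u+\kappa^{2-\vartheta}.
$$
By (8), the mean of this over the window is $\lesssim r_t(k)+\kappa^{2-\vartheta}$.

**The faster scales.** Fix $1\le q\le q_*$ and a block $I$. The window $(s_I,t_I]$ has length at most $2q$. By the definition of $\Delta$ and (13),
$$
\sum_{u\in I}(\delta_u^{[q]})^2\le\frac{C_0^2\,\Delta(s_I,t_I)^2}{\eta_{t_I}}\lesssim q^2\eta_t\,(r_{t_I}(q)+\kappa)^2 .
$$
By (8), $\sum_{u\in I}(r_u(q)+\kappa)^2\lesssim q(r_{t_I}(q)+\kappa)^2$. Cauchy–Schwarz now gives
$$
\sum_{u\in I}\delta_u^{[q]}(r_u(q)+\kappa)\lesssim q\Big[\frac{\eta_t}{n}(q\eta_t)^{a-1/2}+\sqrt{q\eta_t}\,\alpha_{t_I}^2+\sqrt{q\eta_t}\,\kappa^2\Big].
$$
We bound the three terms in the bracket.

- Since $a\ge\frac12$ and $q\eta_t\le\tau$, the first is at most $\gamma\tau^{a-1/2}\lesssim\varepsilon\le\alpha_{t_I}$.
- Since $q\le\min\{t_I,K\}$, we have $q\eta_t\le\alpha_{t_I}^{-2}$. So the second is at most $\alpha_{t_I}$.
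- By the choice of $q_*$, the third is at most $\kappa^{2-\vartheta}$.

It remains to check that $\sum_Iq\,\alpha_{t_I}\lesssim k\alpha_t$. Recall that $\alpha_{t_I}\le\alpha_t\sqrt{t/t_I}$. If $s\ge t/2$, each $\alpha_{t_I}$ is at most $\sqrt2\,\alpha_t$. Otherwise $k>t/2$, and
$$
\sum_Iq\sqrt{t/t_I}\le q+\sum_{j\le t/q}\sqrt{qt/j}\le3t\le6k.
$$
So each scale contributes $\lesssim\alpha_t+\kappa^{2-\vartheta}$ to the window mean of (19). Summing over the $O(\log N)$ scales proves the lemma. ∎

### B.7 Conclusion

Start from Lemma 13 and apply Lemma 14 a total of $\lceil\log6/\log(2-\vartheta)\rceil$ times. This number depends only on $b$, so the hidden factors remain powers of $\log N$. We obtain $H(\kappa)$ with $\kappa\le N^{-1/3}\le\varepsilon$. Since $\alpha_T=\varepsilon$, (15) gives
$$
\|e_T\|^2\lesssim\eta_T^a/n+\varepsilon^2 .
$$

- If $T\ge\lceil2\log_2N\rceil$, the step size has been halved at least $2\log_2N-1$ times. Then $\eta_T\le2\tau N^{-2}\le2N^{-4/3}$, so $\eta_T^a\le2N^{-2/3}\le2\varepsilon^2$.
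- Otherwise $N\lesssim n$, so $\eta_T^a/n\lesssim\tau^a/N=\varepsilon^2$.

This proves the bound with probability at least $1-1/N$. The error is always bounded by a constant and $1/N\le\varepsilon^2$, so the bound also holds in expectation. ∎

## C Proofs for Section 4

In this appendix, $O(\cdot)$ and $\Omega(\cdot)$ hide constants depending only on $d,B,C_1$.

**Proof of Theorem 4.** We verify (A)–(C) with $a=\max\{\frac12,\frac d{d+3}\}$ and $b=\frac2{d+2}$. Condition (A) follows from the construction in Section 2.

For (B), let $h=S^{(a-1)/3}\le1$. The unit sphere meets $O(h^{-d})$ cubes of the grid $h\mathbb Z^{d+1}$, and $h^{-d}\le S^a$. Take the functions $\pm B\,\mathrm{ReLU}(v^\top\bar x)$, where $v$ ranges over the vertices of these cubes.

Each unit vector $\omega$ is a convex combination $\sum_i\beta_iv_i$ of the vertices of its cube. The difference
$$
\mathrm{ReLU}(\omega^\top\bar x)-\sum_i\beta_i\,\mathrm{ReLU}(v_i^\top\bar x)
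$$
is $O(h)$ everywhere, and it vanishes unless $|\omega^\top\bar x|\le h\sqrt{d+1}$. That set has probability $O(h)$. Indeed, if the first $d$ coordinates of $\omega$ have norm at least $\frac12$, it is a slab of width $O(h)$. Otherwise $|\omega^\top\bar x|\ge\frac14$ on the whole ball. The $L^2(P)$ norm of the difference is therefore $O(h^{3/2})=O(S^{(a-1)/2})$.

For (C), the function $e=f_w-f_\star$ is $2B$-Lipschitz, and $M=\|e\|_\infty\le2B$. Hence $|e|\ge M/2$ within distance $M/(4B)$ of a maximizer. This set has probability $\Omega(M^d)$, so $\|e\|_2^2=\Omega(M^{d+2})$.

Theorem 3 now applies, and $1/(1+a)=\min\{\frac23,\frac{d+3}{2d+3}\}$. ∎

**Proof of Proposition 5.** For part 1, let $\mathcal K$ be the closed symmetric convex hull of
$$
\{\mathrm{ReLU}(v^\top x+\beta):\|v\|=1,\ |\beta|\le2\}
$$
in $L^2$ of the unit ball. Siegel and Xu (2024) prove that its $j$-th entropy number has exact order $j^{-1/2-3/(2d)}$. Equivalently, its log covering number at small radius $\delta$ has exact order $\delta^{-2d/(d+3)}$. A constant multiple $\mathcal K'$ of $\mathcal K$ lies in $\mathcal F_B$.

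We follow Yang and Barron (1999). Let $\delta^2=N^{-(d+3)/(2d+3)}$, so that $\delta^{-2d/(d+3)}=N\delta^2$. Draw $f_\star$ uniformly from a maximal $\epsilon_0\delta$-packing of $\mathcal K'$. The relative entropy between the laws of one sample under logits $f$ and $g$ is at most $\|f-g\|_2^2/8$. Comparing with the uniform mixture over a $\delta$-cover therefore bounds the mutual information between $f_\star$ and the data by $O(N\delta^2)$, uniformly in $\epsilon_0$.

For a small enough constant $\epsilon_0$, Fano's inequality shows that every decoder errs with probability at least $\frac12$. The functions $\sigma(f)$ in the packing are $\Omega(\delta)$ apart. Hence $\mathbb E\|\sigma(\hat f)-\sigma(f_\star)\|_2^2=\Omega(\delta^2)$. Pinsker's inequality gives $\mathcal E(\hat f)\ge2\|\sigma(\hat f)-\sigma(f_\star)\|_2^2$, which proves part 1.

For part 2, let $R=\lceil(2N)^{1/d}\rceil$. The functions
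$$
h_v(x)=\cos\big(2\pi\sqrt d\,v^\top x\big),\qquad v\in\{1,\dots,R\}^d,
$$
are orthogonal, with equal norms, on the cube $[0,d^{-1/2}]^d$. Each is a ridge function whose profile $g$ has $|g|+|g'|+|g''|=O(R^2)$. By the formula
$$
g(z)=g(-1)+g'(-1)(z+1)+\int_{-1}^1g''(\beta)\,\mathrm{ReLU}(z-\beta)\,d\beta\qquad(|z|\le1),
$$
a constant multiple of $R^{-2}h_v$ belongs to $\mathcal F_B$.

There are at least $2N$ such functions. So, for any $N$-dimensional space, their mean squared distance to it on the cube is at least half their squared norm. The law of the space containing $\hat f$ does not depend on the teacher. Averaging over $v$ gives an error of $\Omega(R^{-4})=\Omega(N^{-4/d})$. ∎

**Proof of Corollary 6.** Independence within a task was used in two places only.

The first was the exchange argument behind Theorem 2, (10) and Lemma 10(c). We now exchange the whole task. The proof of Lemma 7 shows that this changes $w_t$ by at most $2\eta_t\max_j\|\varphi_j\|_\infty$ in $\ell_1$ norm. Since $\mathbb E\widehat P_t=P$, the same bounds follow with $n=1$.

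The second was the one-task bound in Lemma 10. Here $Z\le C(\widehat P_u|h|+P|h|)$, so $Z\le2C\|h\|_\infty$ and, by Jensen's inequality, $\mathbb EZ^2\le4C^2\|h\|_2^2$. Thus $\mathbb E\cosh(4zZ)\le\exp(C'z^2\|h\|^2)$ whenever $|z|\,\|h\|_\infty\le1$. This is the required bound with $n=1$. ∎
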